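# The Price of Detachment: Optimal Side Networks for Wide Random Backbones

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward-only adaptation replaces updates inside a frozen backbone with a small side network that reads its activations. How much of fine-tuning survives this replacement, and which side network preserves the most? We answer both questions under squared loss in a random model. The width $d$ is large, the depth is fixed, and the weights, inputs, update directions and scalar readout are Gaussian. The side network is an arbitrary function of all activations of a slightly noisy forward pass and of $S$ bits computed with full knowledge of the weights. We determine its optimal error, as the noise tends to zero, for bias updates of any fixed size and for fixed-rank LoRA, either at one layer or to first order at any set of layers. To any fixed accuracy, this error is the same for all budgets from $Cd$ to $cd^2$ bits, while $Cd^2$ bits make it negligible. The plateau is attained by sums of single-channel functions, combined in the LoRA case through a few scalar gates. For first-order LoRA on all layers of a plain ReLU network, the recoverable fraction of the update tends to $7/16$ with depth. For centered, normalized nonlinear activations, it decays exponentially in the number of layers above the update.

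## 1 Introduction

Backpropagating through a large model takes much more memory than running it. Side networks avoid this cost. The backbone is only run forward, and a small trainable model maps its activations to a correction of the output (Zhang et al., 2020; Sung et al., 2022). FoRA (Anonymous, 2027) brings this design to federated learning. It sums one adapter per retained level and reports quality comparable to LoRA (Hu et al., 2022). Its theory concerns memory, local geometry, drift and convergence. It leaves open whether a detached network can represent what an update inside the backbone would have computed.

The question is delicate because the side network sees so much. It reads the input and every activation, and each level discloses a matrix–vector product with a frozen weight matrix. What it cannot do is apply those matrices to a new vector. We determine the cost of this restriction for random updates of wide Gaussian networks. Our bounds depend only on the size of the side network, so they apply to every architecture and every training protocol, federated or centralized.

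The main difficulty is the lower bound. With a scalar output, counting one label per input gives only $\Omega(d)$ bits, because the activations of $d$ inputs already reveal the weights. We assume that the forward pass has a small amount of arithmetic noise. An exact integration-by-parts identity then replaces a weight matrix by a Gaussian matrix independent of all activations. This allows us to use all inputs at once and reach order $d^2$.

We make three contributions. First, we show that for bias updates an additive side network with $O(d)$ bits is optimal, to any fixed accuracy and at small positive noise, among all side networks with at most $cd^2$ bits. Second, we extend this result to LoRA at one layer, and to first-order LoRA at any layers, where the optimal error has a closed form. Third, we evaluate that form for deep networks. An update with $O(d)$ parameters can require a side network with $\Omega(d^2)$ bits, the order of the backbone itself.

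## 2 Related Work

### 2.1 Side Networks and Forward-Only Adaptation

Side-Tuning reads the backbone output (Zhang et al., 2020), while Ladder Side-Tuning (Sung et al., 2022) and FoRA read several levels. Patil et al. (2026) update late layers without a backward pass and measure their alignment with the true gradient. Zeng & Lee (2024) study the expressivity of LoRA, and Adila et al. (2026) compare weight updates with activation shifts. In those last two settings, the adapter's output passes through the remaining frozen layers. To our knowledge, the optimal error of a detached adapter of bounded size has not been determined before.

### 2.2 Learning Wide Random Networks

The closest theory concerns learning a deep random network from input–output pairs. Cui et al. (2023) predicted a reduction to a generalized linear model. Camilli et al. (2025) proved it for odd activations and $o(d^{3/2})$ samples by removing one layer at a time. Ghorbani et al. (2021) proved related plateaus for linearized two-layer models. Our layerwise decomposition follows the same intuition. In our problem, however, the resource is an arbitrary message about the weights, the predictor sees the hidden activations, and the bound reaches the quadratic scale.

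### 2.3 Gaussian Tools

Our scalar limit is an elementary tensor program (Yang, 2019), extending the recursions of Poole et al. (2016). We also use Stein's identity (Stein, 1981), a Poincaré bound for quadratic forms in the spirit of Adamczak (2015), and a bound on selection bias in the spirit of Russo & Zou (2016). The ReLU kernel is due to Cho & Saul (2009). Its depth asymptotics are known (Hayou et al., 2019), as is the constant $1/4$ in Section 6 (Huang et al., 2020).

## 3 Background and Problem Setup

### 3.1 Backbone and Adaptation Tasks

The depth $L$ is fixed and $d\to\infty$. The matrices $\mathbf W_1,\dots,\mathbf W_L\in\mathbb R^{d\times d}$ have i.i.d. $N(0,1/d)$ entries. The input $\mathbf x\in\mathbb R^d$, readout $\mathbf a\in\mathbb R^d$ and update directions $\mathbf u\in\mathbb R^{d\times J}$, with $J$ fixed, have i.i.d. $N(0,1)$ entries. All of these are independent. Nonlinearities act separately on each of the $d$ coordinates, which we call *channels*. The backbone is

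$$\mathbf h_0=\mathbf x,\qquad \mathbf z_\ell=\mathbf W_\ell\mathbf h_{\ell-1},\qquad \mathbf h_\ell=\phi_\ell(\mathbf x,\mathbf z_{\le\ell}),\tag{1}$$

with output $\mathbf a^\top\mathbf h_L/\sqrt d$. This includes plain networks, where $\mathbf h_\ell=\phi(\mathbf z_\ell)$, and residual networks.

An update changes the hidden states by vectors $\boldsymbol\delta_\ell$ and the output by $T$:

$$\boldsymbol\delta_0=0,\qquad \mathbf y_\ell=\mathbf W_\ell\boldsymbol\delta_{\ell-1},\qquad \boldsymbol\delta_\ell=\psi_\ell(\mathbf u,\mathbf x,\mathbf z_{\le \ell},\mathbf y_{\le \ell}),\qquad T=\mathbf a^\top\boldsymbol\delta_L/\sqrt d.\tag{2}$$

For example, adding a bias $\theta_j\mathbf u_j$ at each layer $j$ gives exactly

$$\psi_\ell=\phi_\ell\big(x,(z_j+y_j+\theta_ju_j)_{j\le\ell}\big)-\phi_\ell(x,z_{\le\ell}).$$

LoRA updates are treated in Section 5.

### 3.2 Problem Formulation

An *$S$-bit side network* consists of an encoder and a decoder. The encoder sees the weights and the task, meaning $\mathbf a$ and the update. It produces a message $\sigma\in\{0,1\}^S$, possibly at random. The decoder receives $\sigma$, the task, a fresh input $\mathbf x$, and all activations of the noisy pass

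$$\mathbf z^\tau_\ell=\sqrt{1-\tau}\,\mathbf W_\ell\mathbf h^\tau_{\ell-1}+\sqrt{\tau/d}\;|\mathbf h^\tau_{\ell-1}|\,\boldsymbol\omega_\ell,\qquad \mathbf h^\tau_\ell=\phi_\ell(\mathbf x,\mathbf z^\tau_{\le\ell}).\tag{3}$$

Here $\mathbf h_0^\tau=\mathbf x$, $|\cdot|$ is the Euclidean norm, and the $\boldsymbol\omega_\ell$ are independent standard Gaussian vectors. The noise is an idealization of rounding error in the matrix products.

The decoder outputs any measurable function $F$ of what it receives. We define

$$\operatorname{Risk}_d(S,\tau)=\inf\mathbb E(T-F)^2,$$

where the infimum is over all $S$-bit side networks. Neither computation nor training data is limited. Any side network with $S$ bits of trained state that reads some of these activations is a special case.

## 4 Design of the Optimal Side Network

### 4.1 Overview

Consider two plain layers and a small bias update at the first. The response is proportional to $\mathbf a^\top\mathbf D_2\mathbf W_2\mathbf D_1\mathbf u$, where $\mathbf D_\ell=\operatorname{diag}\phi'(\mathbf z_\ell)$. Split each $\mathbf D_\ell$ into its average over inputs and a fluctuation.

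A term with one fluctuation is a weighted sum over the neurons of one level. Its weights can be precomputed and stored in $O(d)$ space. The term with two fluctuations has $\mathbf W_2$ between two input-dependent vectors. We will show that a small side network predicts none of that term. The construction below makes this split for general updates.

### 4.2 Static, Visible and Hidden Variables

We describe a typical channel by scalar random variables, starting from independent standard Gaussians $u\in\mathbb R^J$ and $x$. Put $h_0=x$ and $\delta_0=0$. Layer $\ell$ introduces four variables $(m_\ell,n_\ell,z_\ell,\xi_\ell)$. They fall into three groups:

- The *static* variables $u,m_\ell,n_\ell$ do not depend on the input. They generate the $\sigma$-field $\mathcal S$.
- The *visible* variables are the static ones together with $x$ and the $z_\ell$. They generate $\mathcal V$.
- The *hidden* variables are the $\xi_\ell$.

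Given $h_\ell$ and $\delta_\ell$, define

$$\mu_\ell=\mathbb E[h_\ell\mid\mathcal S],\qquad \nu_\ell=\mathbb E[\delta_\ell\mid\mathcal S],\qquad r_\ell=\delta_\ell-\nu_\ell-\alpha_{\ell+1}(h_\ell-\mu_\ell).\tag{4}$$

For $\ell<L$, the constant $\alpha_{\ell+1}$ is chosen so that $\mathbb E[r_\ell(h_\ell-\mu_\ell)]=0$. We set $\alpha_{L+1}=0$.

The block $(m_\ell,n_\ell,z_\ell,\xi_\ell)$ is centered Gaussian and independent of all earlier variables. Its second moments are those of $(\mu_{\ell-1},\nu_{\ell-1},h_{\ell-1},r_{\ell-1})$. Thus $(m_\ell,n_\ell)$, $z_\ell-m_\ell$ and $\xi_\ell$ are independent. Put

$$y_\ell=n_\ell+\alpha_\ell(z_\ell-m_\ell)+\xi_\ell,\qquad v_\ell=\mathbb E\xi_\ell^2,$$

and obtain $h_\ell,\delta_\ell$ from $\phi_\ell,\psi_\ell$.

Call a function of these variables *regular* if it is Borel, polynomially bounded, and continuous at almost every point of their law.

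**Assumption 1 (Regularity).** *Each $\phi_\ell$ is Lipschitz, and $\mathbb E(h_\ell-\mu_\ell)^2>0$ for $\ell<L$. Each $\psi_\ell$ is regular and is Lipschitz in $y_{\le\ell}$, uniformly in its other arguments.*

*Justification.* The variance condition says that no layer ignores the input. It holds for $h_\ell=\lambda h_{\ell-1}+\phi(z_\ell)$ whenever $\phi$ is Lipschitz and nonconstant. The condition on $\psi_\ell$ holds for all bias updates. It also holds for their first-order responses when $\phi$ is $C^1$ outside a finite set, as ReLU is.

At finite width, we define the *fields*

$$(\mathbf m_\ell,\mathbf n_\ell,\mathbf z_\ell,\boldsymbol\xi_\ell)=\mathbf W_\ell(\boldsymbol\mu_{\ell-1},\boldsymbol\nu_{\ell-1},\mathbf h_{\ell-1},\mathbf r_{\ell-1}).$$

Here and below, $\mathbf f$ denotes the function $f$ applied to the fields in each channel. This agrees exactly with Eqs. 1–2, and the static fields do not depend on $\mathbf x$.

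### 4.3 The Additive Predictor

Decompose

$$r_\ell=g_\ell+\sum_{j\le\ell}b_{\ell j}\xi_j+e_\ell,\qquad g_\ell=\mathbb E[r_\ell\mid\mathcal V],\qquad b_{\ell j}=\frac{\mathbb E[r_\ell\xi_j\mid\mathcal S]}{v_j},\tag{5}$$

with $b_{\ell j}=0$ if $v_j=0$. The first term is visible. The second has static coefficients and can be moved to an earlier layer. The remainder accumulates according to

$$\mathcal E_0=0,\qquad \mathcal E_\ell=\mathbb Ee_\ell^2+\sum_{j\le\ell}\mathbb E[b_{\ell j}^2]\,\mathcal E_{j-1}.\tag{6}$$

Writing $\odot$ for the entrywise product, define input-independent coefficients and a predictor by

$$\mathbf c_L=\mathbf a,\qquad \mathbf c_{j-1}=\mathbf W_j^\top\sum_{\ell\ge j}\mathbf b_{\ell j}\odot\mathbf c_\ell,\qquad A=\frac1{\sqrt d}\Big(\mathbf a^\top\boldsymbol\nu_L+\sum_{\ell=1}^L\mathbf c_\ell^\top\mathbf g_\ell\Big).\tag{7}$$

The predictor $A$ is a sum of single-channel functions. For bias updates of a plain network, it has the form $\sum_{\ell,i}f_{\ell i}(z_{\ell,i})$, with one univariate function per neuron.

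## 5 Theoretical Analysis

We first treat the tasks in Eq. 2 and then LoRA. All proofs are in Appendix A.

Say that a task has *plateau* $\mathcal E$ if the following holds. For every $\varepsilon>0$ there are $C,\tau_0>0$ such that, for each $\tau\in(0,\tau_0]$, some $c>0$ satisfies

$$\sup_{Cd\le S\le cd^2}\big|\operatorname{Risk}_d(S,\tau)-\mathcal E\big|\le\varepsilon,\qquad \operatorname{Risk}_d(Cd^2,\tau)\le\varepsilon\tag{8}$$

for all sufficiently large $d$.

**Optimality of additive adaptation.**

**Theorem 1.** *Under Assumption 1, the task in Eq. 2 has plateau $\mathcal E_L$. The side network with $Cd$ bits can be taken to be a discretization of $A$.*

**Remark.** For bias updates of plain networks, the theorem supports FoRA's choice to sum over levels. Interactions between levels give no asymptotic gain at any subquadratic size. Within a level, the optimal predictor applies a nonlinearity to each neuron. We do not claim that a narrow bottleneck adapter can do the same.

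**Low-rank updates.** Consider the backbone

$$\mathbf h_\ell=\lambda\mathbf h_{\ell-1}+\phi(\mathbf z_\ell),\qquad 0\le\lambda\le1,\tag{9}$$

where $\phi$ is Lipschitz, nonconstant and $C^1$ outside a finite set. At each layer $\ell$ in a set $\mathcal L$, apply the rank-$k$ update

$$\mathbf W_\ell\ \mapsto\ \mathbf W_\ell+\frac{\theta}{\sqrt{kd}}\sum_{i=1}^k\mathbf u_{\ell i}\mathbf w_{\ell i}^\top,$$

with $k$ fixed and independent standard Gaussian factors. The scalars $\zeta_{\ell i}=\mathbf w_{\ell i}^\top\mathbf h_{\ell-1}/\sqrt d$ are its *gates*. Define

$$q_\ell=\mathbb Ez_\ell^2,\qquad D_\ell=\mathbb E[\phi'(z_\ell)\mid m_\ell],\qquad \kappa_\ell=\mathbb ED_\ell^2,\qquad \gamma_\ell=\mathbb E\phi'(z_\ell)^2-\kappa_\ell,$$

$$P(s)=\sum_{\ell\in\mathcal L}q_\ell(\kappa_\ell+\gamma_\ell s)\prod_{j=\ell+1}^L(\lambda^2+\kappa_j+\gamma_js).\tag{10}$$

**Theorem 2.** *For the backbone in Eq. 9, the following hold.*

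*(a) Let $T$ be the derivative of the output at $\theta=0$, computed by the chain rule. Then $\mathbb ET^2\to P(1)$, and the task has plateau*

$$P(1)-P(0)-P'(0).$$

*(b) Let $\mathcal L=\{\ell\}$, and let $T$ be the exact change in output for a fixed $\theta$. The task has plateau $\mathbb E\,\mathcal E(\theta|\zeta|/\sqrt k)$, where $\zeta\sim N(0,q_\ell I_k)$ and $\mathcal E(\beta)$ is the plateau of a bias update of size $\beta$ at layer $\ell$.*

*In both cases, the side network with $Cd$ bits combines a bounded number of additive predictors through the gates.*

**Remark.** The coefficient of $s^n$ in $P$ is the energy of the terms in which exactly $n$ layers fluctuate. Small side networks recover the terms with $n\le1$ and nothing else. The recoverable fraction does not depend on the rank.

**The gap at finite update size.**

**Proposition 3.** *In a plain network with a Lipschitz, non-affine activation, every nonzero bias update of a single layer $\ell<L$ has $\mathcal E_L>0$.*

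**Remark.** Such an update has $d$ parameters. By Theorem 1, reproducing it to sufficiently small constant error takes a side network of $\Theta(d^2)$ bits, at any fixed positive noise level below $\tau_0$.

## 6 Evaluation

We evaluate the recoverable fraction $\Phi=(P(0)+P'(0))/P(1)$ of Theorem 2(a) for plain networks. These are consequences of the formula, not experiments. Width tends to infinity before depth.

**Corollary 4.** *Let $\lambda=0$.*

*(a) Let $\phi(z)=\sqrt2\max(z,0)$ and $L\to\infty$. For an update at one layer $\ell$ with $\ell/L\to t\in(0,1]$,*

$$\Phi\to t^3\big(1+3\ln(1/t)\big).$$

*For an update at all layers, $\Phi\to7/16$.*

*(b) Let $\phi$ be as in Eq. 9 and non-affine, with $\mathbb E\phi(z)=0$ and $\mathbb E\phi(z)^2=1$ for $z\sim N(0,1)$. Put $p=(\mathbb E\phi'(z))^2/\mathbb E\phi'(z)^2<1$. For an update at one layer $\ell$, with $n=L-\ell+1$,*

$$\Phi=p^n+np^{n-1}(1-p).$$

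In the all-layer ReLU case, linear functions of the activations supply $1/4$ of the response. The activation patterns $\phi'(\mathbf z_\ell)$ supply another $3/16$. The remaining $9/16$ is unavailable at subquadratic size. An update at mid-depth is about $38\%$ recoverable, and one at a quarter of the depth about $8\%$.

## 7 Conclusion

For the random tasks studied here, detaching the backbone has an exact price. Linear-size additive predictors, gated in the LoRA case, recover everything available below quadratic size, and the remainder can be most of the update.

The proofs need positive noise, and the constant $c$ depends on it. They do not cover pretrained weights, attention, update directions correlated with the backbone, or finite LoRA updates at several layers. The results therefore do not contradict the empirical success of side networks. They give a model in which that success has a precise limit.

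## A Proofs

### A.1 Notation and Conventions

Write $\|Y\|_2=(\mathbb EY^2)^{1/2}$ for scalars and $\|\mathbf p\|_*=(\mathbb E|\mathbf p|^2/d)^{1/2}$ for vectors. The event $\Omega=\{\max_\ell\|\mathbf W_\ell\|_{\rm op}\le3\}$ has probability $1-O(e^{-d/2})$. For all fields below, $|\mathbf p|^2/d$ has bounded moments of every order, so $\Omega^c$ contributes $o(1)$.

Conditional expectations in Section 4 are defined by integrating out the relevant independent Gaussians among $x$, $z_j-m_j$ and $\xi_j$. By Fubini's theorem and dominated convergence, this preserves regularity. We modify $\mu_\ell,\nu_\ell$ on a null set so that any almost-sure linear relation between them holds identically.

Since $r_\ell$ is uniformly Lipschitz in $\xi_j$, each $b_{\ell j}$ is bounded. Hence $\mathbf c_\ell=\mathbf B_\ell\mathbf a$, where $\mathbf B_\ell$ has bounded operator norm on $\Omega$. It depends only on the static fields and on $\mathbf W_{\ell+1},\dots,\mathbf W_L$. For any vector $\mathbf p$ computed without $\mathbf a$ and having the moment bounds above, averaging over $\mathbf a$ gives

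$$\big\|\mathbf c_\ell^\top\mathbf p/\sqrt d\big\|_2\le C\|\mathbf p\|_*+o(1).\tag{11}$$

### A.2 The Scalar Limit

**Lemma 5 (Channel averages).** *For regular $f$, the average of the entries of $\mathbf f$ converges to $\mathbb Ef$ in $L^p$ for every $p<\infty$. This remains true after adjoining fields $\mathbf W_j\mathbf f'$, where $f'$ is a regular function of variables before layer $j$, and enlarging block $j$ accordingly. If $\mathbb E[f\mid\mathcal S]=0$, then $\|\mathbb E_{\mathbf x}\mathbf f\|_*\to0$.*

*Proof.* Induct on the layer. Given $\mathbf x,\mathbf u,\mathbf W_{<j}$, the rows of the new fields are i.i.d. centered Gaussians. Their covariance is the normalized Gram matrix of the vectors multiplied by $\mathbf W_j$, which converges by induction.

For a bounded Lipschitz test function, the channel average has conditional variance $O(1/d)$, and its conditional mean converges to the stated limit. Thus the empirical law converges weakly in probability. Its moments of every order are bounded in expectation, again by induction. This gives the first two claims.

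Apply the same argument to two independent inputs. Inductively, their scalar variables are conditionally independent given $\mathcal S$. Indeed, conditional independence makes all cross moments between $(h-\mu,r)$ for the two inputs vanish, so the next nonstatic Gaussians are independent. Therefore

$$\|\mathbb E_{\mathbf x}\mathbf f\|_*^2=\mathbb E\langle\mathbf f(\mathbf x),\mathbf f(\mathbf x')\rangle/d\ \to\ \mathbb E\big[\mathbb E[f\mid\mathcal S]^2\big].\qquad\square$$

A *surrogate* is a vector computed from $\mathbf x,\mathbf u$ by a fixed finite sequence of bounded Lipschitz channelwise maps and multiplications of their outputs by the $\mathbf W_j$. The last operation is a channelwise map.

On $\Omega$, a surrogate is Lipschitz in $\mathbf x$ with a constant independent of $d$. Perturbing the matrices by $\Delta\le1$ in operator norm changes it by $O(\Delta\sqrt d)$.

**Lemma 6 (Surrogates).** *For regular $f$ and $\varepsilon>0$, some surrogate $\tilde{\mathbf f}$ satisfies $\limsup_d\|\mathbf f-\tilde{\mathbf f}\|_*\le\varepsilon$.*

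*Proof.* Induct on the last layer on which $f$ depends, using only matrices up to that layer. Approximate $f$ in $L^2$ of the scalar law by a bounded Lipschitz function, and apply Lemma 5. Then replace each argument $\mathbf W_j\mathbf p$ by $\mathbf W_j\tilde{\mathbf p}$, where $\tilde{\mathbf p}$ is a sufficiently accurate surrogate from the earlier layers. Independence gives $\|\mathbf W_j(\mathbf p-\tilde{\mathbf p})\|_*=\|\mathbf p-\tilde{\mathbf p}\|_*$. $\square$

### A.3 The Remainder

**Lemma 7 (Decomposition).** *We have $T=A+R$, where $R=d^{-1/2}\sum_\ell\mathbf c_\ell^\top\mathbf e_\ell$. Moreover, $\mathbb ER^2\to\mathcal E_L$ and $\mathbb E[RT]\to\mathcal E_L$.*

*Proof.* Eqs. 5 and 7, with $\boldsymbol\xi_j=\mathbf W_j\mathbf r_{j-1}$ and $\mathbf r_0=0$, give

$$\sum_{\ell=1}^L\mathbf c_\ell^\top\mathbf r_\ell=\sum_{\ell=1}^L\mathbf c_\ell^\top(\mathbf g_\ell+\mathbf e_\ell)+\sum_{j=2}^L\mathbf c_{j-1}^\top\mathbf r_{j-1}.$$

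Cancel the common terms and use $\boldsymbol\delta_L=\boldsymbol\nu_L+\mathbf r_L$ to obtain $T=A+R$. The same cancellation gives $R=\mathbf a^\top\boldsymbol\rho_L/\sqrt d$, where

$$\boldsymbol\rho_0=0,\qquad \boldsymbol\eta_j=\mathbf W_j\boldsymbol\rho_{j-1},\qquad \boldsymbol\rho_\ell=\mathbf e_\ell+\sum_{j\le\ell}\mathbf b_{\ell j}\odot\boldsymbol\eta_j.$$

Adjoin the fields $\boldsymbol\eta_j$ in Lemma 5. We claim that

$$\mathbb E[\rho_\ell\mid\mathcal V]=0,\qquad \mathbb E\rho_\ell^2=\mathbb E[\rho_\ell r_\ell]=\mathcal E_\ell.$$

Suppose this holds before layer $\ell$. For $j\le\ell$, the pairs $(\xi_j,\eta_j)$ are then independent of each other and of $\mathcal V$, and $\mathbb E\eta_j^2=\mathbb E[\eta_j\xi_j]=\mathcal E_{j-1}$. The conditional mean of $\eta_j$ given all the original variables is a constant multiple of $\xi_j$.

By Eq. 5,

$$\mathbb E[e_\ell\mid\mathcal V]=0,\qquad\mathbb E[e_\ell\xi_j\mid\mathcal S]=0.\tag{12}$$

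Thus all cross terms vanish when we expand $\mathbb E\rho_\ell^2$ and $\mathbb E[\rho_\ell r_\ell]$. Both reduce to Eq. 6, which proves the claim. Averaging over $\mathbf a$ and applying Lemma 5 completes the proof. $\square$

For a function $\chi$, write $\partial_j$ for differentiation in $\xi_j$ and put $\mathcal D_j\chi=\xi_j\chi-v_j\partial_j\chi$.

**Lemma 8 (Stein representation).** *The variable $e_\ell$ can be approximated arbitrarily well in $L^2$ by sums $\sum_{j\le\ell,\,v_j>0}\mathcal D_j\chi_j$ with the following properties:*

1. *$\chi_j$ depends only on the visible variables and $\xi_{\le j}$, and $\mathbb E[\chi_j\mid\mathcal S]=0$.*
2. *$\chi_j$ is bounded and smooth with bounded derivatives, and $\mathcal D_j\chi_j$ is uniformly Lipschitz in $\xi_j$.*

*Proof.* By Eq. 12, $e_\ell$ is the sum of the martingale differences

$$M_j=\mathbb E[e_\ell\mid\mathcal V,\xi_{\le j}]-\mathbb E[e_\ell\mid\mathcal V,\xi_{<j}].$$

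Those with $v_j=0$ vanish. For the others, expand $M_j=\sum_{n\ge1}f_n\mathrm{He}_n(\xi_j)$ in monic Hermite polynomials for variance $v_j$. The coefficients depend on the visible variables and $\xi_{<j}$, and $\mathrm{He}_n=\mathcal D_j\mathrm{He}_{n-1}$.

Truncate the series, approximate the $f_n$ by smooth compactly supported functions, and smoothly cut off the polynomials. This gives a smooth compactly supported $\chi$ with $\mathcal D_j\chi$ arbitrarily close to $M_j$.

Integration by parts gives $v_j\mathbb E[\chi\mid\mathcal S]=\mathbb E[\xi_j\mathcal D_j\chi\mid\mathcal S]$. Eq. 12 gives $\mathbb E[\xi_jM_j\mid\mathcal S]=0$. Hence $\mathbb E[\chi\mid\mathcal S]$ is arbitrarily small in $L^2$. Take $\chi_j=\chi-\mathbb E[\chi\mid\mathcal S]$. $\square$

### A.4 Small Side Networks Cannot Predict the Remainder

We first bound the effect of choosing among $2^S$ predictors when the matrix is independent of their definitions.

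**Lemma 9 (Selection bound).** *Let $\mathbf s,\mathbf t:\mathbb R^d\to\mathbb R^d$ be $\Lambda$-Lipschitz with mean zero under $\mathbf x\sim N(0,I)$. Fix at most $2^S$ functions $F_i\in L^2(\mathbf x)$. Let $\boldsymbol\Gamma$ have i.i.d. $N(0,1)$ entries, and let $\sigma$ be a random index, with $(\boldsymbol\Gamma,\sigma)$ independent of $\mathbf x$. Then*

$$\big|\mathbb E[F_\sigma\,\mathbf s^\top\boldsymbol\Gamma\mathbf t]\big|\le\Lambda^2\big(\sqrt d+4\sqrt{S+1}\big)\|F_\sigma\|_2.$$

*Proof.* The Gaussian Poincaré inequality bounds both covariance matrices by $\Lambda^2I$. Thus $\mathbf Q=\mathbb E[\mathbf s\mathbf t^\top]$ satisfies $\|\mathbf Q\|_F\le\Lambda^2\sqrt d$. A second application gives, for every matrix $\mathbf M$,

$$\operatorname{Var}(\mathbf s^\top\mathbf M\mathbf t)\le2\Lambda^2\big(\mathbb E|\mathbf M\mathbf t|^2+\mathbb E|\mathbf M^\top\mathbf s|^2\big)\le4\Lambda^4\|\mathbf M\|_F^2.$$

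By duality, $\mathbf V_i=\mathbb E_{\mathbf x}[F_i(\mathbf s\mathbf t^\top-\mathbf Q)]$ has $\|\mathbf V_i\|_F\le2\Lambda^2\|F_i\|_2$. Now

$$\mathbb E_{\mathbf x}[F_\sigma\mathbf s^\top\boldsymbol\Gamma\mathbf t]=\langle\boldsymbol\Gamma,\mathbf V_\sigma\rangle+\langle\boldsymbol\Gamma,\mathbf Q\rangle\,\mathbb E_{\mathbf x}F_\sigma.$$

The maximum of $2^S$ squared standard Gaussians has mean at most $4\ln(2^S\sqrt2)\le4(S+1)$, by Jensen's inequality and $\mathbb Ee^{g^2/4}=\sqrt2$. Apply Cauchy–Schwarz to both terms. $\square$

**A coupling.** For the lower bound, rename the true weights $\mathbf W^\circ_\ell$ and the true target $T^\circ$. Put

$$\mathbf W_\ell=\sqrt{1-\tau}\,\mathbf W^\circ_\ell+\sqrt\tau\,\mathbf G_\ell,\tag{13}$$

where $\mathbf G$ is an independent copy of $\mathbf W^\circ$. Given $\mathbf W^\circ$ and $\mathbf x$, the exact pass through $\mathbf W$ has the law of Eq. 3. We may therefore let the decoder read that pass, while the encoder sees $\mathbf W^\circ$.

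All fields, as well as $T,A,R$, are now computed from $\mathbf W$, which has the same law as $\mathbf W^\circ$. With high probability, $\|\mathbf W_\ell-\mathbf W^\circ_\ell\|_{\rm op}\le6\sqrt\tau$. Lemma 6, applied to $\delta_L$, gives

$$\lim_{\tau\to0}\limsup_d\|T-T^\circ\|_2=0.\tag{14}$$

**Proposition 10 (Orthogonality).** *Fix $\tau\in(0,1)$. For any sequence of side networks with $S=o(d^2)$ and bounded $\|F\|_2$, we have $\mathbb E[FR]\to0$.*

*Proof.* By Lemmas 5, 7 and 8 and Eq. 11, it suffices to prove

$$d^{-1/2}\,\mathbb E\big[F\,\mathbf c^\top(\boldsymbol\xi_j\odot\boldsymbol\chi-v_j\partial_j\boldsymbol\chi)\big]\to0,\tag{15}$$

where $\mathbf c=\mathbf c_\ell$, $j\le\ell$, and $\chi=\chi_j$ is as in Lemma 8.

*Step 1: a direction that the activations do not reveal.* Let $\boldsymbol\Pi$ be the orthogonal projection onto the span of $\boldsymbol\mu_{j-1},\boldsymbol\nu_{j-1},\mathbf h_{j-1}$. Put $\mathbf t=(I-\boldsymbol\Pi)\mathbf r_{j-1}$.

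After redundant static vectors are dropped, the normalized Gram matrix of the spanning vectors has an invertible limit. This follows from Assumption 1 and the convention in A.1. Their normalized inner products with $\mathbf r_{j-1}$ tend to zero. Since $|\mathbf t|\le|\mathbf r_{j-1}|$, it follows that

$$\|\mathbf t-\mathbf r_{j-1}\|_*\to0,\qquad\|\mathbf W_j\mathbf t-\boldsymbol\xi_j\|_*\to0,\qquad|\mathbf t|^2/d\to v_j\ \text{ in every }L^p.$$

Let $\hat{\boldsymbol\chi}$ denote $\boldsymbol\chi$ evaluated with $\mathbf W_j\mathbf t$ in place of $\boldsymbol\xi_j$, and put $\mathbf s=\mathbf c\odot\hat{\boldsymbol\chi}$. By Eq. 11, the left side of Eq. 15 differs by $o(1)$ from

$$I_d=d^{-1/2}\,\mathbb E\Big[F\Big(\mathbf s^\top\mathbf W_j\mathbf t-\frac{|\mathbf t|^2}d\,\mathbf c^\top\partial_j\hat{\boldsymbol\chi}\Big)\Big].$$

*Step 2: exchanging the matrix.* Condition on $\mathbf W^\circ$, $\sigma$, the task, $\mathbf x$, all $\mathbf G_i$ with $i\ne j$, and $\mathbf G_j\boldsymbol\Pi$.

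This fixes $\mathbf t$, the fields $\boldsymbol\xi_{<j}$, and $\mathbf m_j,\mathbf n_j,\mathbf z_j$. It therefore fixes the visible fields of every layer, and hence $F$. It also fixes $\mathbf c$, because $j\le\ell$. The vector $\mathbf G_j\mathbf t$ remains $N(0,|\mathbf t|^2I/d)$. Gaussian integration by parts gives

$$\mathbb E[F\,\mathbf s^\top\mathbf G_j\mathbf t]=\sqrt\tau\;\mathbb E\Big[F\,\frac{|\mathbf t|^2}d\,\mathbf c^\top\partial_j\hat{\boldsymbol\chi}\Big].\tag{16}$$

No smoothness of $F$ is needed, since it is constant under this conditioning.

Define

$$\boldsymbol\Gamma=\sqrt d\,\big(\sqrt\tau\,\mathbf W_j^\circ-\sqrt{1-\tau}\,\mathbf G_j\big).$$

This is a standard Gaussian matrix independent of $\mathbf W$, the task and $\mathbf x$. Also, $\mathbf G_j=\sqrt\tau\,\mathbf W_j-\sqrt{(1-\tau)/d}\;\boldsymbol\Gamma$. Substituting into Eq. 16 gives the exact identity

$$I_d=\sqrt{\frac{1-\tau}\tau}\;\frac{\mathbb E[F\,\mathbf s^\top\boldsymbol\Gamma\mathbf t]}d.\tag{17}$$

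The vectors $\mathbf s,\mathbf t$ do not depend on $\boldsymbol\Gamma$. Given $\mathbf W$ and the task, $F$ depends on $\boldsymbol\Gamma$ only through the message $\sigma$.

*Step 3: centering and Lipschitz approximation.* Fix $\varepsilon>0$. Let $[\mathbf c]_K$ be $\mathbf c$ with its entries clipped to $[-K,K]$. Take surrogates $\tilde{\boldsymbol\chi}$ of $\boldsymbol\chi$ and $\tilde{\mathbf r}$ of $\mathbf r_{j-1}$. On $\Omega$, set

$$\tilde{\mathbf s}=[\mathbf c]_K\odot(\tilde{\boldsymbol\chi}-\mathbb E_{\mathbf x}\tilde{\boldsymbol\chi}),\qquad\tilde{\mathbf t}=\tilde{\mathbf r}-\mathbb E_{\mathbf x}\tilde{\mathbf r},$$

and set both to zero elsewhere.

The entries of $\mathbf c$ have bounded fourth moments, so $\|\mathbf c-[\mathbf c]_K\|_*=O(1/K)$. Both $\chi$ and $r_{j-1}$ have conditional mean zero given $\mathcal S$. By Lemmas 5 and 6, choosing $K$ and then $\tilde{\boldsymbol\chi}$ makes $\limsup\|\mathbf s-\tilde{\mathbf s}\|_*$ arbitrarily small.

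The entries of $\tilde{\mathbf s}$ are bounded. We may next choose $\tilde{\mathbf r}$ to make $\limsup\|\mathbf t-\tilde{\mathbf t}\|_*$ small relative to that bound. Since $|\mathbf t|^2/d$ concentrates, we can arrange

$$\limsup_d\ d^{-2}\,\mathbb E\|\mathbf s\mathbf t^\top-\tilde{\mathbf s}\tilde{\mathbf t}^\top\|_F^2\le\varepsilon^2.$$

By independence of $\boldsymbol\Gamma$ and Cauchy–Schwarz, replacing $\mathbf s,\mathbf t$ by $\tilde{\mathbf s},\tilde{\mathbf t}$ changes $\mathbb E[F\mathbf s^\top\boldsymbol\Gamma\mathbf t]/d$ by at most $(\varepsilon+o(1))\|F\|_2$.

*Step 4: selection.* Condition on $\mathbf W$ and the task. Then $\tilde{\mathbf s},\tilde{\mathbf t}$ are centered and $\Lambda$-Lipschitz, with $\Lambda$ independent of $d$. The decoder is one of $2^S$ fixed functions of $\mathbf x$. Those outside $L^2$ are almost surely not selected. Lemma 9 gives

$$|I_d|\le\tau^{-1/2}\|F\|_2\Big(\varepsilon+o(1)+\Lambda^2\,\frac{\sqrt d+4\sqrt{S+1}}d\Big).$$

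Let $d\to\infty$ and then $\varepsilon\to0$. $\square$

### A.5 Proof of Theorem 1

**Lower bound.** Let $S=o(d^2)$. We may assume that $\|F\|_2$ is bounded, since the zero predictor has bounded risk. Lemma 7 gives $\mathbb E[RA]\to0$, and Proposition 10 gives $\mathbb E[RF]\to0$. Therefore

$$\|T-F\|_2^2=\mathcal E_L+\|A-F\|_2^2+o(1).\tag{18}$$

By Eq. 14, $\liminf_d\operatorname{Risk}_d(S,\tau)\ge\mathcal E_L-\varepsilon/2$ for all $\tau$ below some $\tau_0$.

Fix such a $\tau$. If no $c>0$ gave the lower bound in Eq. 8, we could choose widths $d_n\to\infty$ and budgets $S_n\le d_n^2/n$ with risk below $\mathcal E_L-\varepsilon$. This contradicts the preceding inequality.

**Upper bound with $Cd$ bits.** Let $\mathbf W$ denote the true weights again, and absorb $\nu_L$ into $g_L$. Make three changes to $A$:

1. Replace each $g_\ell$ by a bounded Lipschitz $L^2$ approximation.
2. Round the static fields, including $\mathbf u$, to a grid of mesh $\Delta$.
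3. Evaluate on the noisy activations. By induction on the layer, these differ from the exact ones by $O(\sqrt\tau)$ in $\|\cdot\|_*$.

None of these changes involves $\mathbf a$. By Lemma 5 and Eq. 11, their total effect is arbitrarily small if we choose the approximations first and then $\Delta$ and $\tau_0$.

Finally, round the entries of the $\mathbf c_\ell$ to the grid by independent unbiased randomized rounding. The approximating functions are bounded, so this adds $O(\Delta)$ in $L^2$.

With probability tending to one, every stored vector has norm at most $C'\sqrt d$. Such a ball contains $e^{O(d)}$ grid points, so $O(d)$ bits suffice. On the exceptional event, output zero. This costs $o(1)$ because $T$ has a bounded fourth moment. Lemma 7 now gives risk at most $\mathcal E_L+\varepsilon$.

**Upper bound with $Cd^2$ bits.** Choose an accurate surrogate of $\boldsymbol\delta_L$ and store the weights rounded to mesh $\Delta/\sqrt d$. With probability tending to one, this takes $O(d^2)$ bits. The rounding errors are independent, symmetric and bounded by $\Delta/\sqrt d$, so each error matrix has operator norm $O(\Delta)$ with high probability. Evaluating the surrogate with the stored weights gives arbitrarily small risk. $\square$

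### A.6 Proof of Theorem 2

**Gated sums.** Suppose that $T=\sum_iG_i(\zeta)T_i$ is a finite sum, where the $T_i$ are targets covered by Theorem 1 and do not involve the factors $\mathbf w$. Assume that the $G_i$ are either multiples of distinct gates or indicators of disjoint boxes.

Given all other variables, the gates are independent centered Gaussians. Their variances $|\mathbf h_{\ell-1}|^2/d$ converge to $q_\ell$ in every $L^p$. In both cases, $\mathbb E_{\mathbf w}[G_iG_{i'}]=0$ for $i\ne i'$. Let $R_i$ and $\mathcal E^{(i)}$ be the remainder and plateau of $T_i$. For $R=\sum_iG_iR_i$, Lemma 7 gives

$$\lim\mathbb ER^2=\lim\mathbb E[RT]=\sum_i\big(\lim\mathbb EG_i^2\big)\,\mathcal E^{(i)}.\tag{19}$$

The gates are functions of the task and the activations. Thus $FG_i$ is a side network with the same message as $F$. Proposition 10, whose proof conditions on the entire task, gives $\mathbb E[FG_iR_i]\to0$ when $G_i$ is bounded. For a linear gate, clip at $K$. Averaging over $\mathbf w$ shows that this changes $G_iR_i$ by $O(1/K)$ in $L^2$. Hence $\mathbb E[FR]\to0$ in both cases.

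Changing $\mathbf W^\circ$ to $\mathbf W$ changes the gates by $O(\sqrt\tau)$ in $L^4$. Box boundaries have Gaussian measure zero, so the changes in the $G_i$ also tend to zero in $L^4$, as $d\to\infty$ and then $\tau\to0$. Hölder's inequality and concentration of $\mathbb E_{\mathbf w}G_i^2$ now extend Eq. 14 to $T$. The lower bound follows as in A.5.

For the upper bounds, estimate each $T_i$ as in A.5. Store the factors $\mathbf w$ by randomized rounding, and compute the gates from the noisy pass. The gate errors are $O(\Delta+\sqrt\tau)$ in $L^4$, and the estimates of the $T_i$ have bounded fourth moments. The same argument controls the products. Thus the plateau of $T$ is given by Eq. 19.

**Part (a).** The chain rule gives $T=k^{-1/2}\sum_{\ell,i}\zeta_{\ell i}T_{\ell i}$, where $T_{\ell i}$ is the first-order response to the bias $\mathbf u_{\ell i}$.

Fix one such response, starting at layer $\ell_0$. Its scalar variables satisfy

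$$\delta_{\ell_0}=\phi'(z_{\ell_0})u,\qquad\delta_\ell=\lambda\delta_{\ell-1}+\phi'(z_\ell)y_\ell\quad(\ell>\ell_0).$$

Inductively, reversing the signs of $u$ and all $n_j,\xi_j$ preserves the joint law. It reverses $\delta$ and leaves $h$ fixed. Hence every $\alpha_j$ is zero, and $(n_j,\xi_j)$ is independent of $(m_j,z_j)$. For $\ell\ge j>\ell_0$,

$$b_{\ell j}=\lambda^{\ell-j}D_j,\qquad e_\ell=\sum_{j=\ell_0+1}^{\ell}\lambda^{\ell-j}\big(\phi'(z_j)-D_j\big)\xi_j.$$

It follows that, for $\ell>\ell_0$,

$$\mathbb E\delta_\ell^2=(\lambda^2+\kappa_\ell+\gamma_\ell)\,\mathbb E\delta_{\ell-1}^2,\qquad\mathbb E\nu_\ell^2=(\lambda^2+\kappa_\ell)\,\mathbb E\nu_{\ell-1}^2,$$

$$\mathcal E_\ell=(\lambda^2+\kappa_\ell)\,\mathcal E_{\ell-1}+\gamma_\ell\big(\mathbb E\delta_{\ell-1}^2-\mathbb E\nu_{\ell-1}^2\big).$$

The initial values at $\ell_0$ are $\kappa_{\ell_0}+\gamma_{\ell_0}$, $\kappa_{\ell_0}$ and $0$, respectively.

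Now consider the polynomial

$$(\kappa_{\ell_0}+\gamma_{\ell_0}s)\prod_{j=\ell_0+1}^{\ell}(\lambda^2+\kappa_j+\gamma_js).$$

Its value at $1$, its value at $0$, and the sum of its coefficients of degree at least two satisfy the same three recursions with the same initial values. Summing with the weights $q_{\ell_0}$ from Eq. 19 gives the plateau. The same weights give $\mathbb ET^2\to P(1)$.

**Part (b).** For $t\in\mathbb R^k$, let $T_t$ be the exact response to the bias $\theta k^{-1/2}\sum_it_i\mathbf u_{\ell i}$. Its plateau is $\mathcal E(\theta|t|/\sqrt k)$. The LoRA target is $T_\zeta$, because the earlier layers are unchanged.

Since $\phi$ is Lipschitz, on $\Omega$ we have

$$\mathbb E_{\mathbf a}(T_t-T_{t'})^2\le C|t-t'|^2\,\|\mathbf u\|_F^2/d.$$

Rounding $\zeta$ on a sufficiently large, fine grid of boxes, and using zero outside the grid, therefore approximates $T_\zeta$ arbitrarily well in $L^2$. The approximation is a gated sum with indicator gates.

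The square root of the risk is $1$-Lipschitz in the target. By Theorem 1, $t\mapsto\mathcal E(\theta|t|/\sqrt k)^{1/2}$ is therefore Lipschitz. The sums in Eq. 19 converge to the claimed Gaussian integral as the grid is refined and enlarged. $\square$

### A.7 Proofs of Proposition 3 and Corollary 4

**Proposition 3.** Suppose that $v_{\ell+1}=0$. By Eq. 4, continuity, and the full support of $z_\ell-m_\ell$ and $u$, the function

$$z\mapsto\phi(z+t)-(1+\alpha_{\ell+1})\phi(z)$$

is constant for every $t$. Taking $t=0$ gives $\alpha_{\ell+1}=0$. Then every increment of $\phi$ is independent of $z$, so $\phi$ is affine, a contradiction. Hence $v_{\ell+1}>0$.

If $j>\ell$ and $v_j>0$, then $\delta_j=\phi(z_j+y_j)-\phi(z_j)$ is not affine in $\xi_j$. Thus $\mathbb Ee_j^2>0$, and $v_{j+1}\ge\mathbb Ee_j^2>0$ when $j<L$. Induction gives $\mathcal E_L\ge\mathbb Ee_L^2>0$. $\square$

**Corollary 4.** In (a), $q_j=1$, $\kappa_j+\gamma_j=1$ and $\gamma_j=\vartheta_j/\pi$. Here $\cos\vartheta_j$ is the correlation of $z_j$ between two independent inputs. The ReLU kernel formula gives

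$$\vartheta_1=\pi/2,\qquad\cos\vartheta_{j+1}=\cos\vartheta_j+\frac{\sin\vartheta_j-\vartheta_j\cos\vartheta_j}\pi.$$

Thus $\vartheta_j$ decreases to zero and $\vartheta_{j+1}=\vartheta_j-\vartheta_j^2/(3\pi)+O(\vartheta_j^3)$. Consequently $\gamma_j\sim3/j$.

For an update at layer $\ell$, $\Phi$ is the probability that independent Bernoulli variables with means $\gamma_\ell,\dots,\gamma_L$ sum to at most one. As $\ell/L\to t$, their sum converges to a Poisson variable with mean $3\ln(1/t)$. This proves the first formula.

All layers contribute equally to $P(1)$. For an update at all layers, bounded convergence therefore gives

$$\Phi\to\int_0^1t^3\big(1+3\ln(1/t)\big)\,dt=\frac14+\frac3{16}=\frac7{16}.$$

In (b), induction gives $m_j=0$ and $q_j=1$. Hence $P(s)/P(1)=(p+(1-p)s)^n$, and its first two coefficients give the result. $\square$
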